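# The Limit of Black-Box EM Acceleration: Sharp Worst-Case Bounds for Estimating Mixture Weights

Claude

*Autonomous unpublished manuscript*

**Abstract** Extrapolation often makes the Expectation-Maximization (EM) algorithm several times faster, but little is known about how much speedup can be guaranteed. This paper studies that question for the weights of $n$ known mixture components. We consider deterministic methods that see the data only through E-steps, that is, through the log-likelihood and its gradient. When $n$ is unrestricted, no speedup can be guaranteed. If the optimum is within Kullback–Leibler divergence $D$ of the uniform starting point, the smallest worst-case error after $k$ E-steps is exactly $D/(k+1)$, and plain EM attains it. For a given $n$, EM is optimal up to a factor $1+o(1)$ while $k=o(\log n/\log\log n)$. For large $n$ and $\log n\le k\le n^{1/7}$, the optimal error has order $(\log n/(k\log\log n))^2$, and a double extrapolation method attains it. The lower bounds also hold for random or ideally tuned learning rates, provided that components with identical histories are treated alike.

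**Key words:** Expectation-Maximization (EM), Extrapolation, Mixture Models, Lower Bounds, Minimax Optimality

## 1 Introduction

The EM algorithm (Dempster et al., 1977) is easy to implement and never decreases the likelihood, but it may need many passes over the data. Most remedies wrap an existing EM routine and choose better points at which to call it. Bauer et al. (1997) lengthened the EM step by a fixed learning rate, and Salakhutdinov and Roweis (2003) adapted that rate. Huang, Yang and Hsu combined eigenvalue estimates, double extrapolation and rotating learning rates in TJ²aEM. They reported severalfold savings in the number of E-steps. Quasi-Newton acceleration (Jamshidian and Jennrich, 1997) and SQUAREM (Varadhan and Roland, 2008) serve the same purpose.

Support for such methods comes mainly from experiments and from the Jacobian of the EM mapping at the optimum. Neither tells us how much the best possible method could save over a whole run.

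The question has a precise form when the parameters are the weights of known mixture components. This model includes Richardson–Lucy deconvolution, emission tomography and log-optimal portfolios. Here EM has error at most $D/(k+1)$ after $k$ iterations, where $D$ is the Kullback–Leibler divergence of the optimum from the starting point. The bound depends neither on the data nor on the number of components. It goes back to Csiszár and Tusnády (1984) and Iusem (1992); see Zhao (2022) and Chu and Li (2026) for recent treatments. The log-likelihood is concave, so one might expect that acceleration gives $O(D/k^2)$.

Known results on related problems point in both directions. Dragomir et al. (2022) proved that Bregman gradient methods cannot be accelerated when an adversary chooses the geometry. Aguirre and Ostrovskii (2026) ruled out acceleration for general entropy-smooth convex functions, up to a logarithmic factor. These lower bounds concern abstract function classes and do not apply to mixture likelihoods. In contrast, Diakonikolas and Kornowski (2026) obtained a quadratic speedup of width-independent parallel methods for packing and covering linear programs, which share the nonnegativity of mixture problems.

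This paper proves sharp bounds for deterministic methods that access a mixture weight problem only through E-steps.

- With no limit on the number $n$ of components, **EM is exactly minimax optimal**. No method improves on $D/(k+1)$, even by a constant factor, for any $k$ or $D$ (Theorem 2).
- For a given $n$, the optimal worst-case error is within $\log\log n+6$ of EM's bound $(\log n)/(k+1)$ (Theorem 1).
- For large $n$ and $\log n\le k\le n^{1/7}$, the optimal worst-case error is $(\log n/(k\log\log n))^2$ up to absolute constants (Theorem 3). In particular, the usual accelerated rate $(\log n)/k^2$ is unattainable.

Section 2 defines the problem and the class of methods. Section 3 shows how to hide good components from the E-step. Section 4 uses this to prove the optimality of EM, and Section 5 extends it to long runs. Section 6 gives the matching algorithm, and Section 7 concludes. The notation and the proofs follow the references.

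## 2 Accelerating EM from E-Steps Alone

This section reviews EM for mixture weights and defines what an acceleration method may do.

### 2.1 EM for Mixture Weights

Let $\mathbb E$ denote the average over a finite data set. Component $i$ has a density $a_i\ge0$ on the data, and we assume $\sum_i a_i>0$ at every data point. Any such table comes from a discrete mixture model, after rescaling it and adding one unobserved outcome. For a weight vector $\theta$ in the simplex, put

$$v_\theta=\sum_{i=1}^n\theta_ia_i,\qquad L(\theta)=\mathbb E\log v_\theta,\qquad R_i(\theta)=\mathbb E[a_i/v_\theta].$$

The vector of *ratios* $R$ is the gradient of $L$. The EM mapping is $M(\theta)_i=\theta_iR_i(\theta)$. We write $\theta^*$ for a maximizer of $L$ and call $L(\theta^*)-L(\theta)$ the *error* of $\theta$.

### 2.2 Convergence Properties of EM

Let $\theta^{(0)}$ be uniform and $\theta^{(k)}=M^k(\theta^{(0)})$. Let $\mathrm{KL}(x\|y)=\sum_i\big(x_i\log(x_i/y_i)-x_i+y_i\big)$. We use the following known result.

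**Proposition 1** (Zhao, 2022, Theorem 1). *For every maximizer $\theta^*$ and every $k\ge0$,*

$$L(\theta^*)-L(\theta^{(k)})\le\frac{\mathrm{KL}(\theta^*\|\theta^{(0)})}{k+1}\le\frac{\log n}{k+1}.$$

### 2.3 Acceleration Methods

An *E-step* at $\theta$ returns $L(\theta)$ and, if this is finite, $R(\theta)$. A *$k$-step method* knows $n$ and $k$. It performs E-steps at adaptively chosen points $\theta_0,\dots,\theta_{k-1}$ of the simplex and then outputs a point $\theta_k$. It may use unlimited memory, exact arithmetic and any parameterization, but it cannot read the densities $a_i$.

Let $\mathcal E(k,n)$ be the infimum, over deterministic $k$-step methods, of the worst-case error on problems with $n$ components. Define $\mathcal E_D(k)$ in the same way, with the worst case taken over all $n$ and all problems that have a maximizer with $\mathrm{KL}(\theta^*\|\theta^{(0)})\le D$.

A run $\theta_0,\dots,\theta_k$ is *label-blind* if, in each $\theta_r$, two components have equal weights whenever their ratios agreed in all earlier answers. From the uniform start, every run of parameterized EM, TJ²aEM or SQUAREM is label-blind, in the original or the softmax coordinates. This stays true if the learning rates are random, or are chosen with full knowledge of the problem.

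## 3 Chains: Hiding Components from the E-Step

The ratio of a component is an average over the data. A rare useful component and a common useless one can therefore have the same ratio. We arrange for this to persist, so that each E-step removes only one group of decoys.

Consider $T$ *types* of component. Type $\tau$ has a density $h_\tau\ge0$ and a share $\nu_\tau>0$. The shares sum to one and are integer multiples of the smallest share $\nu_{\min}$. We assume $\sum_\tau\nu_\tau h_\tau>0$. A set $C$ of types has share $\nu(C)$ and average density $h_C=\sum_{\tau\in C}\nu_\tau h_\tau/\nu(C)$.

Let $\Pi_0,\dots,\Pi_N$ be partitions of the types. Each is obtained from the previous one by splitting one cell in two, and $\Pi_N$ consists of singletons. Let $\mathcal V_r$ be the convex hull of $\{h_C:C\in\Pi_r\}$. We call this structure a *chain of length $N$* if the following holds.

> **Hiding condition.** For every $r<N$ and every strictly positive $v\in\mathcal V_r$, the number $\mathbb E[h_\tau/v]$ is constant as $\tau$ ranges over any one cell of $\Pi_{r+1}$.

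The *gap* of the chain is

$$\Delta=\max_{v\in\mathcal V_N}\mathbb E\log v-\max_{v\in\mathcal V_{N-1}}\mathbb E\log v.$$

**Lemma 1.** *Suppose that $k<N$ and $n\nu_{\min}\ge T(N+1)$. Then $\mathcal E(k,n)\ge\Delta$. Moreover, there is one problem with $n$ components on which every label-blind run of $k$ E-steps has error at least $\Delta$.*

The proof uses a resisting oracle (Nemirovski and Yudin, 1983). A likelihood is analytic, so we cannot modify it away from the queried points as one does for general convex functions. Instead, we postpone the assignment of types to components. The assignment uses a vertex of a polytope, as in the rounding argument of Beck and Fiala (1981).

Both of our chains are made from one building block. Let $\Lambda\ge2$ be an integer, and let $m_0,\dots,m_l$ be nonnegative functions with $m_{s+1}\le\Lambda m_s$. Their *ladder* has types $0,\dots,l$, given by

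$$h_s=\frac{\Lambda m_s-m_{s+1}}{\Lambda-1},\quad \nu_s\propto\frac{\Lambda-1}{\Lambda^{s+1}}\quad(s<l),\qquad h_l=m_l,\quad\nu_l\propto\Lambda^{-l}.\tag{1}$$

By telescoping, the tail $\{r,\dots,l\}$ has average density $m_r$. To *peel* a ladder is to split the first type off its remaining tail. After $r$ peelings, all cell densities are affine combinations of $m_0,\dots,m_r$. The types $s>r$ have densities that are affine combinations of $m_{r+1},\dots,m_l$.

## 4 One Ladder: Optimality of EM

Let $N=k+1$ and $q=1/\lceil\log n\rceil$, with $n\ge8^N$. The data take the values $j=1,\dots,N$, with frequencies $p_j=q$ for $j\le k$ and $p_N=1-kq$. We use the ladder of

$$m_0=1,\qquad m_s=1+\frac{q(\Lambda-1)}{p_s}\,\mathbf 1[j=s]\quad(1\le s\le N).\tag{2}$$

Only the last type explains the bulk of the data well. Each decoy matches its ratio by explaining a rare value even better.

**Theorem 1.** *For all $n\ge3$ and $k\ge0$,*

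$$\frac{\log n}{k+1}-\log\log n-6\;\le\;\mathcal E(k,n)\;\le\;\frac{\log n}{k+1}.$$

Hence EM is optimal up to a factor $1+o(1)$ when $k=o(\log n/\log\log n)$. The errors in this range are large. To reach small errors, we embed the problem in a larger one in which most of the data are already fitted.

**Theorem 2.** *For every $D>0$ and every integer $k\ge0$,*

$$\mathcal E_D(k)=\frac{D}{k+1}.$$

*Thus the least number of E-steps with which a deterministic method can guarantee error at most $\varepsilon$ on this class is $\lceil D/\varepsilon\rceil-1$, and plain EM achieves it.*

Both lower bounds also hold for label-blind runs. For arbitrary randomized methods, we prove the asymptotic form of Theorem 1 when the answers have any fixed finite precision.

**Proposition 2.** *Fix $k$ and $\epsilon>0$. Allow an adversary to perturb each answer by $\epsilon$ in $L$ and by a factor $1+\epsilon$ in each $R_i$. For every randomized $k$-step method, there are problems with $n$ components on which the adversary forces an error of $(1-o(1))(\log n)/(k+1)$ with probability $1-o(1)$, as $n\to\infty$.*

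## 5 A Relay of Ladders: The Limit for Long Runs

One ladder is exhausted after about $\log n/\log\log n$ E-steps. To delay a method for longer, we connect $B$ ladders so that none can be searched until the previous one is finished. The ladders play the role of the links in Nesterov's (2004) worst-case quadratic.

Fix $d\ge2$ and $B\ge1$. A data point consists of a block number in $\{1,\dots,B+1\}$, a sign $\xi=\pm1$, and symbols $j_1,\dots,j_d\in\{1,\dots,d\}$. The data set contains every combination once, so these coordinates are independent and uniform. Put

$$\zeta_r=d\,\mathbf 1[j_r=1]-1,\qquad \phi_b=(B+1)\,\mathbf 1[\text{block}=b].$$

There are $B+1$ background types, with densities $\chi_1=\phi_1(1-\xi/4)$ and $\chi_b=\phi_b$ for $b\ge2$. For $b=1,\dots,B$, ladder $b$ has $\Lambda=d+5$ and is made from

$$\begin{aligned}
m_{b,0}&=(\chi_b+\chi_{b+1})/2,\\
m_{b,r}&=m_{b,0}+\phi_b(\xi/4+\zeta_r/8)\qquad(1\le r\le d),\\
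m_{b,d+1}&=m_{b,0}+\phi_b\,\xi/4-\mathbf 1[b<B]\,\phi_{b+1}\,\xi/4.
\end{aligned}\tag{3}$$

The cells of $\Pi_0$ are the individual background types and the whole ladders. Each has share $1/(2B+1)$. We peel ladder 1 completely, then ladder 2, and so on.

Block 1 starts with a bias in $\xi$. The last type of ladder $b$ passes the bias from block $b$ to block $b+1$, and the last type of ladder $B$ removes it. Decoys can also absorb the bias, but they add the noise $\zeta_r$.

**Proposition 3.** *This structure is a chain of length $B(d+1)$ with gap at least $1/(896(B+1)^2)$.*

Kuhn et al. (2016) used groups of rapidly changing size to prove lower bounds of logarithm over double logarithm for distributed covering problems. Their algorithms are restricted to local communication, whereas ours may perform any global computation on the answers.

## 6 GDE: Attaining the Limit by Gated Double Extrapolation

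This section shows that the relay is a hardest problem, up to a constant factor.

### 6.1 The GDE Algorithm

We work with unnormalized vectors $x>0$. Let $|x|=\sum_ix_i$, and put

$$f(x)=|x|-L(x),\qquad g(x)=-\nabla f(x)=R(x)-1.$$

One E-step gives $R(x)=R(x/|x|)/|x|$. Since $\log|x|\le|x|-1$, the error of $x/|x|$ is at most $f(x)-f(\theta^*)$. The parameters are

$$u=\frac{\log\log n}{4},\quad \beta=\frac{u^2}{100\log n},\quad \gamma=\frac{e^{-u}}3,\quad \eta_t=\beta t,\quad \mu_t=\frac2{t+1},\quad t_0=\Big\lceil\frac u\beta\Big\rceil.$$

Operations on vectors are componentwise.

**Algorithm 1** Gated Double Extrapolation (GDE)

1. Let $\bar\theta$ be the mean of the EM iterates $\theta^{(0)},\dots,\theta^{(k_0-1)}$, where $k_0=\lceil(\log n)/2\rceil$.
2. Set $x^{(t_0)}=e^2\bar\theta$, and $w_i^{(t_0)}=n^{-2}$ for all $i$.
3. **For** $t=t_0+1,\dots,t_0+k-k_0$:
   - $z^{(t)}=w^{(t-1)}\exp\big(\eta_t\,g(x^{(t-1)})\big)$;
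   - $x^{(t)}=(1-\mu_t)x^{(t-1)}+\mu_tz^{(t)}$;
   - $\delta^{(t)}=\eta_t\big(g(x^{(t)})-g(x^{(t-1)})\big)$;
   - $w'=w^{(t-1)}\exp\big(\eta_t\,g(x^{(t)})\big)$;
   - (gate) **if** $\delta_i^{(t)}<-\gamma$ **then** $w_i'\leftarrow\min\{w'_i,w_i^{(t-1)}\}$;
   - $w^{(t)}=\max\{w',n^{-2}\}$.
4. Output the last $x^{(t)}$, normalized.

The algorithm uses at most $k$ E-steps. Each answer is applied twice in logarithmic coordinates, first to $w$ and then to form $z$.

Combining such an optimistic update (Rakhlin and Sridharan, 2013) with averaging is a known route to acceleration for smooth functions (Cutkosky, 2019). The lower limit on the weights follows Awerbuch and Khandekar (2008). Allowing fast growth only under a light load is the idea with which Bar-Yehuda et al. (2017) saved a double logarithm for vertex cover.

### 6.2 Convergence Properties of GDE

The likelihood has no uniform smoothness constant, so the algorithm must keep itself stable. In the next three lemmas, $n$ exceeds an absolute constant and $t\le n$. The first lemma says that no weight is ever asked to grow too fast.

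**Lemma 2.** *For $t\ge t_0$, we have $\eta_tg(x^{(t)})\le u$ and $R(x^{(t)})\le2$. For $t>t_0$, we have $\delta^{(t)}\le5\beta$.*

The second says that double extrapolation damps the components on which the curvature is large. Let $H(x)=\nabla^2f(x)$.

**Lemma 3.** *For $t>t_0$, we have $\eta_t\mu_tH(x^{(t-1)})\preceq0.4\,\mathrm{diag}(1/z^{(t)})$.*

The third converts stability into progress.

**Lemma 4.** *There is an absolute constant $C'$ such that $f(x^{(t)})-f(\theta^*)\le C'(\log n)/(\beta t^2)$ for $t\ge t_0$.*

Together with Proposition 3, this determines the optimal error.

**Theorem 3.** *There are absolute constants $c,C,n_0>0$ such that, for $n\ge n_0$ and $\log n\le k\le n^{1/7}$,*

$$c\left(\frac{\log n}{k\log\log n}\right)^2\le\mathcal E(k,n)\le C\left(\frac{\log n}{k\log\log n}\right)^2.$$

*GDE attains the upper bound. The lower bound also holds for label-blind runs.*

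## 7 Conclusions

For deterministic methods that estimate mixture weights from E-steps, EM's dimension-free guarantee is the best possible one, including its constant. A better guarantee needs further information about the problem, such as the number of components. Even then, the worst-case error cannot be substantially reduced until the number of E-steps has order $\log n/\log\log n$. In the range of Theorem 3, the best method squares EM's error bound and gains a further factor $(\log\log n)^2$.

These statements concern the worst case, and they are compatible with the speedups observed on particular problems. The hard problems for Theorem 2 have exponentially many components in $k$. Lemma 4 shows that polynomially many would not suffice. GDE is meant to establish sharpness; its constants are large and we have not tested it.

We have not determined the optimal order between the ranges of Theorems 1 and 3, or for $k>n^{1/7}$. General randomized methods with exact answers also remain open.

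## References

Aguirre, J. M. and Ostrovskii, D. M. (2026). Entropy-smooth convex optimization cannot be accelerated. arXiv:2607.27476.

Awerbuch, B. and Khandekar, R. (2008). Stateless distributed gradient descent for positive linear programs. In *Proc. of STOC*.

Bar-Yehuda, R., Censor-Hillel, K., and Schwartzman, G. (2017). A distributed $(2+\epsilon)$-approximation for vertex cover in $O(\log\Delta/\epsilon\log\log\Delta)$ rounds. *Journal of the ACM*, 64(3).

Bauer, E., Koller, D., and Singer, Y. (1997). Update rules for parameter estimation in Bayesian networks. In *Proc. of UAI*.

Beck, J. and Fiala, T. (1981). "Integer-making" theorems. *Discrete Applied Mathematics*, 3:1–8.

Chu, C.-N. and Li, Y.-H. (2026). Multiplicative gradient method for log-homogeneous optimization: a unified mirror-descent framework. arXiv:2610.16335.

Csiszár, I. and Tusnády, G. (1984). Information geometry and alternating minimization procedures. *Statistics and Decisions*, Supplement 1:205–237.

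Cutkosky, A. (2019). Anytime online-to-batch, optimism and acceleration. In *Proc. of ICML*.

Dempster, A., Laird, N., and Rubin, D. (1977). Maximum likelihood from incomplete data via the EM algorithm. *Journal of the Royal Statistical Society, Series B*, 39:1–38.

Diakonikolas, J. and Kornowski, G. (2026). Nearly-tight oracle complexity of packing and covering linear programs. arXiv:2611.30805.

Dragomir, R.-A., Taylor, A., d'Aspremont, A., and Bolte, J. (2022). Optimal complexity and certification of Bregman first-order methods. *Mathematical Programming*, 194:41–83.

Huang, H.-S., Yang, B.-H., and Hsu, C.-N. TJ²aEM: targeted aggressive extrapolation method for accelerating the EM algorithm. Manuscript, Academia Sinica.

Iusem, A. N. (1992). A short convergence proof of the EM algorithm for a specific Poisson model. *Brazilian Journal of Probability and Statistics*, 6:57–67.

Jamshidian, M. and Jennrich, R. I. (1997). Acceleration of the EM algorithm by using quasi-Newton methods. *Journal of the Royal Statistical Society, Series B*, 59:569–587.

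Kuhn, F., Moscibroda, T., and Wattenhofer, R. (2016). Local computation: lower and upper bounds. *Journal of the ACM*, 63(2).

Nemirovski, A. and Yudin, D. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.

Nesterov, Y. (2004). *Introductory Lectures on Convex Optimization*. Kluwer.

Rakhlin, A. and Sridharan, K. (2013). Optimization, learning, and games with predictable sequences. In *Proc. of NIPS*.

Salakhutdinov, R. and Roweis, S. (2003). Adaptive overrelaxed bound optimization methods. In *Proc. of ICML*.

Varadhan, R. and Roland, C. (2008). Simple and globally convergent methods for accelerating the convergence of any EM algorithm. *Scandinavian Journal of Statistics*, 35:335–353.

Zhao, R. (2022). Convergence rate analysis of the multiplicative gradient method for PET-type problems. arXiv:2109.05601.

## 8 Notation

| Symbol | Meaning |
|---|---|
| $n$, $k$ | Numbers of components and of E-steps |
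| $\mathbb E$ | Average over the data |
| $a_i$, $v_x$ | Component density and mixture density |
| $L$, $R$, $M$ | Log-likelihood, its gradient, and the EM mapping |
| $\theta^{(k)}$, $\theta_k$ | EM iterate, and point chosen by a general method |
| $\mathcal E(k,n)$, $\mathcal E_D(k)$ | Deterministic minimax errors |
| $h_\tau$, $\nu_\tau$ | Density and share of a type |
| $T$, $N$, $\Delta$ | Number of types, length, and gap of a chain |
| $f$, $g$, $H$ | Unnormalized objective, its negative gradient, and its Hessian |
| $\eta_t$, $\mu_t$, $\gamma$ | Learning rate, averaging weight, and gate threshold |

## 9 Proofs

*Proof.* (Lemma 1)

By adding idle E-steps, we may assume $k=N-1$. Fix a deterministic method. For each current cell $C$ we keep a membership vector $y_C\in[0,1]^n$, and these vectors sum to the all-ones vector $\mathbf 1$. We also keep a list $X$ of vectors.

To split $C$ into $C'$ and $C''$, let $y_{C'}$ be a vertex of

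$$\Big\{y:\ 0\le y\le y_C,\ \ \langle x,y\rangle=\tfrac{\nu(C')}{\nu(C)}\langle x,y_C\rangle\ \text{ for all }x\in X\Big\},$$

and let $y_{C''}=y_C-y_{C'}$. The polytope contains a multiple of $y_C$, so it is nonempty. At a vertex, at most $|X|$ coordinates lie strictly between their bounds. We call these coordinates *divided*.

Start with a single cell and $X=\{\mathbf 1\}$, and split until $\Pi_0$ is reached. When the method names $\theta_r$, for $0\le r\le k$, put

$$v_r=\sum_{C\in\Pi_r}\langle\theta_r,y_C\rangle h_C\in\mathcal V_r.$$

Add $\theta_r$ to $X$ and perform the split that gives $\Pi_{r+1}$. If $r<k$, answer with $\mathbb E\log v_r$ and, when it is finite, with the ratios

$$\sum_{C\in\Pi_{r+1}}y_{C,i}\,\mathbb E[h_C/v_r].\tag{4}$$

At the end, define the problem by $a_i=\sum_\tau y_{\tau,i}h_\tau$.

We check that all answers were correct. The vector $\theta_r$ belongs to $X$ in every split from $\Pi_r$ onward. Therefore, for $\tau\in C\in\Pi_r$,

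$$\langle\theta_r,y_\tau\rangle=\frac{\nu_\tau}{\nu(C)}\langle\theta_r,y_C\rangle.$$

This gives $v_{\theta_r}=v_r$. The true ratio is then $\sum_\tau y_{\tau,i}\mathbb E[h_\tau/v_r]$, which equals (4) by the hiding condition. Also, the output has its density in $\mathcal V_{N-1}$.

There are $T-1$ splits and $|X|\le N+1$, so fewer than $T(N+1)$ coordinates are ever divided. Every other coordinate belongs entirely to one type. Since $\langle\mathbf 1,y_\tau\rangle=n\nu_\tau\ge T(N+1)$, each $h_\tau$ occurs among the $a_i$. Thus $L(\theta^*)=\max_{\mathcal V_N}\mathbb E\log v$, and the error is at least $\Delta$.

For the second claim, take $\nu_\tau/\nu_{\min}$ components of each type $\tau$. Give all remaining components the density $\sum_\tau\nu_\tau h_\tau\in\mathcal V_0$. Suppose that components whose types share a cell of $\Pi_r$ have had equal ratios in the first $r$ answers. This is vacuous for $r=0$. They then have equal weights in $\theta_r$, so $v_{\theta_r}\in\mathcal V_r$. The hiding condition gives the same hypothesis for $r+1$. Hence $v_{\theta_k}\in\mathcal V_{N-1}$. □

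*Proof.* (Theorem 1)

The upper bound is Proposition 1. Put $N=k+1$ and $\lambda=(\log n)/N$. If $\lambda<\log8$, the lower bound is negative. Otherwise let $\Lambda=\lfloor e^\lambda/4\rfloor$, so that $\Lambda\ge2$ and $\log\Lambda\ge\lambda-\log8$. Note that $Nq\le1/\lambda<1/2$.

The functions (2) lie between $1$ and $\Lambda$, so they define a ladder. Let $\Pi_r$ be the partition after $r$ peelings. Each $v\in\mathcal V_r$ is an affine combination of $m_0,\dots,m_r$, so $v(j)=1$ for $j>r$. For $s>r$, it follows that

$$\mathbb E[m_s/v]=\mathbb E[1/v]+q(\Lambda-1).$$

This does not depend on $s$, which proves the hiding condition.

By (1), every type has density at most $\Lambda+1$. Every $v\in\mathcal V_k$ has $v(N)=1$, and so $\mathbb E\log v\le kq\log(2\Lambda)$. On the other hand, $\mathbb E\log m_N\ge(1-kq)\log(q\Lambda)$. Therefore

$$\begin{aligned}\Delta&\ge(1-2kq)\log\Lambda-\log(2/q)\\&\ge(1-2/\lambda)(\lambda-\log8)-\log(3\log n)\ \ge\ \lambda-\log\log n-6.\end{aligned}$$

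Finally, $T=N+1$ and $n\nu_{\min}=n\Lambda^{-N}\ge4^N\ge(N+1)^2$, so Lemma 1 applies. □

*Proof.* (Theorem 2)

The upper bound is Proposition 1. For the lower bound, take a large $n'$ and put $G=\lceil(\log n')/D\rceil\ge2$.

We enlarge any problem $L'$ with $n'$ components as follows. The old data receive total frequency $1/G$. A new data value, on which the old components vanish, receives the rest. We add $(G-1)n'$ components, each equal to the indicator of the new value.

If $\theta$ has total weight $s$ on the old components, in proportions $\theta'$, then

$$L(\theta)=\tfrac1G\big(L'(\theta')+\log s\big)+\big(1-\tfrac1G\big)\log(1-s).$$

The optimal $s$ is $1/G$, and the error of $\theta$ is at least $1/G$ times that of $\theta'$. One maximizer gives every new component its initial weight $1/(Gn')$. Its divergence from the uniform vector is at most $(\log n')/G\le D$.

An E-step for $L$ can be simulated by at most one E-step for $L'$. Any $k$-step method for the enlarged problems thus yields one for the original problems. The same reduction preserves label-blindness. Hence

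$$\mathcal E_D(k)\ge\frac{\mathcal E(k,n')}{\lceil(\log n')/D\rceil}.$$

By Theorem 1, the right side tends to $D/(k+1)$ as $n'\to\infty$. □

*Proof.* (Proposition 2)

Use the data of Section 4, and put $\Lambda=(n/\log n)^{1/N}$. Draw independent types $\tau_i\in\{0,\dots,N\}$ with $\Pr(\tau_i\ge s)=\Lambda^{-s}$. Type $0$ has density $1$. Type $s\ge1$ has density $1+c_s\mathbf 1[j=s]$, where $c_s=q^2\Lambda/p_s\le q\Lambda$.

Let $y_{r,s}$ be the weight of $\theta_r$ on type $s$, and put

$$\tilde v_r=1+\sum_{1\le s\le r}c_sy_{r,s}\mathbf 1[j=s].$$

Answer with $\mathbb E\log\tilde v_r$ and $\mathbb E[a_i/\tilde v_r]$. For $\tau_i>r$, the latter equals $\mathbb E[1/\tilde v_r]+q^2\Lambda$. By induction, $\theta_r$ depends only on the method's random seed and the numbers $\min\{\tau_i,r\}$. So the expectation of $\sum_{s>r}y_{r,s}$ is at most $1/\Lambda$.

By Markov's inequality, with probability at least $1-Nq/\epsilon$ we have

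$$\tilde v_r\le v_{\theta_r}\le(1+\epsilon)\tilde v_r\qquad\text{for all }r\le k.$$

At the first failure, the adversary switches to exact answers. If there is no failure, all answers are admissible and $L(\theta_k)\le\epsilon+kq\log(1+\Lambda)=O(1)$.

With probability at least $1-1/n$, some component has type $N$. Then

$$L(\theta^*)\ge(1-kq)\log(q^2\Lambda)=(1-o(1))(\log n)/N.$$

By averaging, some fixed choice of types has the stated property. □

*Proof.* (Proposition 3)

Each function in (3) vanishes outside blocks $b$ and $b+1$. On these blocks it lies between $(B+1)/8$ and $(B+1)(d+5)/8$. So the ladders are well defined. All $\chi_b$ and $m_{b,r}$ have mean one.

*Hiding.* Consider the partition in which the ladders before $b$ are fully peeled and ladder $b$ has been peeled $r\le d$ times. Let $v$ be a positive mixture of its cell densities. Then $v$ is constant on each block after $b$. On block $b$, it depends only on $\xi,\zeta_1,\dots,\zeta_r$. By independence,

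$$\mathbb E[\phi_b\zeta_s/v]=0\quad(s>r),\qquad \mathbb E[\phi_{b'}\xi/v]=\mathbb E[\phi_{b'}\zeta_s/v]=0\quad(b'>b,\text{ all }s).$$

Thus $\mathbb E[m_{b,s}/v]$ is the same for all $s>r$. For each $b'>b$, the value $\mathbb E[m_{b',s}/v]$ is the same for all $s$. All other cells of the next partition are singletons, so the hiding condition holds.

*The optimum.* The sign terms telescope:

$$\sum_{b=1}^Bm_{b,d+1}+\frac{\chi_1+\chi_{B+1}}2=\sum_{b=1}^{B+1}\phi_b=B+1.$$

Hence the constant function $1$ belongs to $\mathcal V_N$.

*The gap.* Let $\pi=(1-1/d)^d\ge1/4$, and put

$$W=\frac2\pi\mathbf 1[\zeta_1=\dots=\zeta_d=-1]-2,\qquad U=\xi+W+\tfrac14\mathbf 1[\text{block}=1].$$

We have $\mathbb EW=0$, $\mathbb E[W\zeta_r]=-2$ and $\mathbb EW^2\le12$. It follows that

$$\mathbb E[\phi_bU]=\tfrac14\mathbf 1[b=1],\qquad\mathbb E[\phi_b\xi U]=1,\qquad\mathbb E[\phi_b\zeta_rU]=-2.$$

So $U$ is orthogonal to every $\chi_b$, and to every function in (3) except $m_{B,d+1}$. Consequently $\mathbb E[vU]=0$ for all $v\in\mathcal V_{N-1}$.

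Also $U\ge-3$, $\mathbb EU=1/(4(B+1))$ and $\mathbb EU^2\le14$. Let $\alpha=1/(112(B+1))$. For $v\in\mathcal V_{N-1}$, Jensen's inequality gives

$$\mathbb E\log v+\mathbb E\log(1+\alpha U)\le\log\mathbb E[v(1+\alpha U)]=0.$$

Since $\log(1+y)\ge y-y^2$ for $y\ge-1/2$,

$$\mathbb E\log v\le-\frac{\alpha}{4(B+1)}+14\alpha^2=-\frac1{896(B+1)^2}.\qquad\square$$

In the next three proofs, $o(1)$ refers to $n\to\infty$, uniformly in the problem and in $t$. For $t\ge t_0$ we use

$$\eta_t\ge u,\qquad \eta_t\mu_t\le2\beta,\qquad \mu_t=o(1),\qquad u\beta e^{2u}=o(1).$$

We also use the identity $\langle x,R(x)\rangle=1$.

*Proof.* (Lemma 2)

Since $\theta_i^{(k_0)}\le1$, we have $\prod_{s<k_0}R_i(\theta^{(s)})\le n$. Each $R_i$ is either zero or a sum of log-convex functions, and hence log-convex. So $R_i(\bar\theta)\le n^{1/k_0}\le e^2$, which gives

$$g(x^{(t_0)})\le0.\tag{5}$$

If $\eta_{t-1}g(x^{(t-1)})\le u$, then $R(x^{(t-1)})\le2$. Since $x^{(t)}\ge(1-\mu_t)x^{(t-1)}$, this implies

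$$\delta^{(t)}\le\frac{2\eta_t\mu_t}{1-\mu_t}\le5\beta.$$

It remains to prove the first assertion. Let $t$ be the first time at which it fails, say for component $i$. Write $G_s=\eta_sg_i(x^{(s)})$. For $t_0<s\le t$,

$$G_s-G_{s-1}=\delta_i^{(s)}+\beta g_i(x^{(s-1)})\le6\beta.$$

If $G_s>G_{s-1}$, the same identity gives $\delta_i^{(s)}>-\beta\ge-\gamma$, so the gate does not act.

Let $t'<t$ be the last time with $G_{t'}\le u/2$. It exists by (5). During the steps $t'<s\le t$ we have $G_s>u/2$, so $w_i$ never decreases. At least $u/(12\beta)$ of these steps increase $G$, and each of them multiplies $w_i$ by at least $e^{u/2}$. Therefore

$$w_i^{(t-1)}\ge n^{-2}\exp\Big(\frac{u^2}{24\beta}-\frac u2\Big)>n.$$

But $G_{t-1}>0$ gives $w_i^{(t-1)}\le z_i^{(t)}$, and $\mu_tz_i^{(t)}\le x_i^{(t)}\le1/R_i(x^{(t)})<1$. Hence $w_i^{(t-1)}<(t+1)/2\le n$, a contradiction. □

From here on we fix a step $t$ and drop its index. Thus $x,w,g,v$ refer to time $t-1$, and $x^+,w^+,g^+,v^+$ refer to time $t$. We write $z=z^{(t)}$ and $z^+=z^{(t+1)}$.

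*Proof.* (Lemma 3)

If a symmetric matrix $K$ has nonnegative entries and $z>0$, then

$$K\preceq\mathrm{diag}\big((Kz)_i/z_i\big).\tag{6}$$

This follows from $2y_iy_l\le y_i^2z_l/z_i+y_l^2z_i/z_l$.

Let $a=(a_1,\dots,a_n)^\top$. Then $H(x)=\mathbb E[aa^\top/v^2]$ and $H(x)x=R(x)$. At the first step, (5) gives $R(x)\le1$ and $z\le n^{-2}\le x$. So (6), applied with the vector $x$, gives $H(x)\preceq\mathrm{diag}(1/z)$. This suffices because $\eta\mu\le2\beta$.

We now prove the claim for step $t+1$. Let $K=\mathbb E[aa^\top/(vv^+)]$. Then

$$Kx=R(x^+),\qquad K(x^+-x)=R(x)-R(x^+),\qquad H(x^+)\preceq K/(1-\mu).$$

Define the load $\ell=\eta\mu Kz\ge0$. Since $x^+-x=\mu(z-x)$,

$$\ell=-\delta+\eta\mu R(x^+)\le-\delta+4\beta.$$

It follows that

$$\frac{z_i^+}{z_i}=\frac{w_i^+}{w_i}\,e^{\delta_i+\beta g_i^+}\le\frac{w_i^+}{w_i}\,e^{-\ell_i+5\beta}.$$

There are two cases.

- If $\delta_i<-\gamma$, then $w_i^+\le w_i$. So $\ell_iz_i^+/z_i\le\ell_ie^{-\ell_i+5\beta}\le e^{-1}+o(1)$.
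- Otherwise $\ell_i\le\gamma+4\beta$, and $w_i^+\le e^uw_i$ by Lemma 2. So $\ell_iz_i^+/z_i\le1/3+o(1)$.

By (6), $\eta\mu K\preceq(e^{-1}+o(1))\,\mathrm{diag}(1/z^+)$. The claim follows because $\eta_{t+1}\mu_{t+1}=(1+o(1))\eta\mu$ and $e^{-1}<0.4$. □

*Proof.* (Lemma 4)

Let $A_t=\eta_t/\mu_t=\beta t(t+1)/2$. Then $A_t=A_{t-1}+\eta$ and $A_tx^+=A_{t-1}x+\eta z$. Put $f^*=f(\theta^*)$, $\omega(r)=r-1-\log r$, and

$$\sigma=1-\frac v{v^+},\quad S=\mathbb E\sigma^2,\quad\rho=\frac{v_{\theta^*}}v,\quad\rho^+=\frac{v_{\theta^*}}{v^+},\quad\Omega=\mathbb E\,\omega(\rho^+).$$

Note that $\rho^+=(1-\sigma)\rho$, that $1-\sigma\le1/(1-\mu)$, and that $\delta_i=-\eta\,\mathbb E[a_i\sigma/v]$.

*Step 1: averaging.* Whenever $v_y>0$,

$$f(y)-f(x^+)+\langle g^+,y-x^+\rangle=\mathbb E\,\omega(v_y/v^+).$$

Add this identity for $y=\theta^*$ with weight $\eta$ and for $y=x$ with weight $A_{t-1}$. Using $\omega(r)\ge(r-1)^2/(2\max\{1,r\})$, we obtain

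$$A_t(f(x^+)-f^*)-A_{t-1}(f(x)-f^*)\le\eta\langle g^+,\theta^*-z\rangle-\eta\Omega-0.49A_tS.\tag{7}$$

*Step 2: extrapolation.* Let $I=\{i:\delta_i<-\gamma\}$ and $\theta^*(I)=\sum_{i\in I}\theta_i^*$. After the gate, $w'=we^{\eta g^+-c}$. Here $c$ vanishes outside $I$, and $0\le c\le u$ by Lemma 2. By the definition of KL,

$$\eta\langle g^+,\theta^*-z\rangle=\mathrm{KL}(\theta^*\|w)-\mathrm{KL}(\theta^*\|w')+\langle c,\theta^*\rangle+\sum_i(w_i'-w_i-\eta g_i^+z_i).$$

We have $w'\le ze^\delta$ and $w=ze^{-\eta g}\ge z(1-\eta g)$. So the last sum is at most

$$\sum_iz_i(e^{\delta_i}-1-\delta_i)\le\tfrac12e^{5\beta}Y,\qquad\text{where } Y=\sum_iz_i\delta_i^2.$$

Let $y_i=z_i\delta_i$. The Cauchy–Schwarz inequality and Lemma 3 give

$$Y=-\eta\,\mathbb E[\sigma v_y/v]\le\eta\sqrt{S\,y^\top H(x)y}\le\sqrt{0.4A_tSY}.$$

Thus $Y\le0.4A_tS$. Passing from $w'$ to $w^+$ increases the divergence by at most $n\cdot n^{-2}$. Hence

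$$\eta\langle g^+,\theta^*-z\rangle\le\mathrm{KL}(\theta^*\|w)-\mathrm{KL}(\theta^*\|w^+)+\tfrac1n+0.21A_tS+u\,\theta^*(I).\tag{8}$$

*Step 3: the cost of the gate.* Let $\sigma_0=\gamma/(4\eta)$. Since $R_i(x)\le2$, every $i\in I$ satisfies

$$\eta\,\mathbb E\big[(a_i\sigma/v)\,\mathbf 1[\sigma>\sigma_0]\big]\ge\gamma/2.$$

Multiplying by $\theta_i^*$ and summing gives, with $\kappa=2u/\gamma$,

$$u\,\theta^*(I)\le\kappa\eta\,\mathbb E\big[(\rho-\rho^+)\,\mathbf 1[\sigma>\sigma_0]\big].$$

Let $\psi(r)=\max\{r-2,0\}$. Where $\sigma>\sigma_0$,

$$\rho-\rho^+\le2\sigma+\psi(\rho)-\psi(\rho^+)\le2\sigma^2/\sigma_0+\psi(\rho)-\psi(\rho^+).$$

Elsewhere we use $\rho\ge(1-\mu)\rho^+$ and $r\,\mathbf 1[r>2]\le7\omega(r)$, which give

$$0\le\psi(\rho)-\psi(\rho^+)+7\mu\,\omega(\rho^+).$$

Write $\Psi_{t-1}=\mathbb E\psi(\rho)$ and $\Psi_t=\mathbb E\psi(\rho^+)$, so that $\Psi_t\le7\Omega$. Since $\eta^2\le2\beta A_t$ and $\eta_{t+1}=\eta+\beta$,

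$$\begin{aligned}u\,\theta^*(I)&\le\kappa\eta\,\big(2S/\sigma_0+\Psi_{t-1}-\Psi_t+7\mu\Omega\big)\\&\le\frac{16\kappa\beta}\gamma A_tS+\kappa\eta_t\Psi_{t-1}-\kappa\eta_{t+1}\Psi_t+21\kappa\beta\,\Omega.\end{aligned}\tag{9}$$

*Step 4: the potential.* Define

$$V_t=A_t\big(f(x^{(t)})-f^*\big)+\mathrm{KL}(\theta^*\|w^{(t)})+\kappa\eta_{t+1}\Psi_t.$$

Both $\kappa\beta/\gamma$ and $\kappa\beta$ are $o(1)$, while $\eta\ge u$. Combining (7), (8) and (9) therefore gives $V_t\le V_{t-1}+1/n$.

At time $t_0$, convexity and (5) give $f(x^{(t_0)})-f^*\le|x^{(t_0)}|-1=e^2-1$. Also $\Psi_{t_0}\le\langle\theta^*,R(x^{(t_0)})\rangle\le1$ and $\mathrm{KL}(\theta^*\|w^{(t_0)})\le2\log n$. The coefficients $A_{t_0}$ and $\kappa\eta_{t_0+1}$ are $O(\log n)$. Hence $V_t=O(\log n)$ for $t\le n$, and dividing by $A_t$ proves the lemma. □

*Proof.* (Theorem 3)

For large $n$, the last index $t=t_0+k-k_0$ of Algorithm 1 satisfies $k/3\le t\le n$. Lemma 4 and the definition of $\beta$ give the upper bound.

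For the lower bound, use the relay with

$$d+1=\Big\lfloor\frac{\log n}{2\log\log n}\Big\rfloor,\qquad B=\Big\lceil\frac{k+1}{d+1}\Big\rceil.$$

Its length satisfies $k<N\le2k$, and $T=B+1+B(d+2)=O(k)$. For large $n$ we have $\Lambda=d+5\le\log n$, and so $\Lambda^{d+1}\le\sqrt n$. Therefore

$$\frac{T(N+1)}{\nu_{\min}}=T(N+1)(2B+1)\Lambda^{d+1}=O(k^3\sqrt n)=o(n).$$

Lemma 1 applies. Since $B+1\le3k/(d+1)$, Proposition 3 gives an error of at least $(d+1)^2/(8064k^2)$, as required. □
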